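\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm,enumitem}
\usepackage[british]{babel}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\tran}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmax}{arg\,max}
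\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{The price of a short warm-up in\\variance-sensitive Thompson sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the warm-up can be shortened in the variance-sensitive Thompson sampling algorithm of Perneczky, Abeille and Janz, run with the regularised maximum-likelihood estimator. Let $\kappa$ be the reciprocal of the smallest reward variance. For Poisson rewards, a warm-up of length about $\kappa^a$ with $a<1$ can leave the regret linear for $\exp(\kappa^c)$ rounds, unless the perturbations are inflated by a power of $\kappa$. Under the best tuning, the leading term of the worst-case regret is multiplied by a power of $\kappa$ whose exponent is exactly $1/4$ for $a\le1/\sqrt2$, and $a\sqrt{1-a^2}/2$ thereafter. No warm-up is needed for Bernoulli rewards, or if the curvature is evaluated after the estimate is updated.
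\end{abstract}

\section{Introduction}

Thompson sampling for generalised linear bandits \citep{filippi2010} is usually implemented by drawing a parameter from a Gaussian whose precision matrix estimates the curvature of the log-likelihood \citep{chapelle2011}. A cheap way to maintain that matrix is to add one rank-one term per round, weighted by the reward variance currently predicted for the chosen arm. The weight is never revised, so a poor prediction stays in the matrix for good.

\citet{perneczky2026} proved that this algorithm has regret with leading term proportional to $\sqrt{\nu_\star n}$, where $\nu_\star$ is the variance of the optimal arm, repairing arguments of \citet{faury2022} and \citet{janz2024}. They keep the predictions accurate by running a deterministic warm-up. Their bound on its length is at least of order $\kappa$, the reciprocal of the smallest variance, and at least of order $\kappa^2$ for Poisson rewards. Optimistic algorithms have the same variance scaling with no warm-up \citep{abeille2021,lee2024}, and \citeauthor{perneczky2026} leave open whether theirs can be removed.

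We show that for Poisson rewards it cannot be removed from their algorithm, or even shortened to $\kappa^a$ rounds for any $a<1$, and we find the exact exponent of the resulting loss. With no warm-up, the best tuning multiplies the leading term by $\kappa^{1/4}$. A warm-up shorter than $\kappa^{1/\sqrt2}$ does not improve this exponent. The exponent then falls continuously, reaching zero at length $\kappa$.

A single round causes the failure. The estimate extrapolates from the arms it has seen and predicts a huge variance for an arm that is almost uninformative. One pull of that arm stops all exploration along a direction in which the estimate is still wrong. The exponent measures how far the estimate can extrapolate. It stays close to the ball with diameter $[0,\theta_\star]$, and the size of its over-prediction is its distance from that diameter. A short warm-up only forces the estimate away from the origin, which does not help until the widest part of the ball has been excluded.

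Earlier failures of Thompson sampling rely on high dimension without inflation \citep{hamidi2020}, on adversarially chosen approximations \citep{phan2019}, or on non-concave likelihoods and unlucky early rewards \citep{vashishtha2026}; \citet{jaiswal2026} study the cost of inflation in the dimension. In our example the likelihood is log-concave and well specified, the rewards are typical, and the perturbations may exceed a valid confidence radius by a power of $\kappa$. The lower bounds of \citet{dong2019} and \citet{jun2021} apply to all algorithms, but concern an initial cost, whereas ours concerns the coefficient of $\sqrt n$.

\section{Problem setting}

We keep the setting of \citet{perneczky2026}, specialised to self-concordant families.

\paragraph{Natural exponential family.}
Let $P_u(dy)=e^{uy-\psi(u)}P_0(dy)$, $u\in\R$, be a natural exponential family with mean $\mu=\psi'$ and variance $\nu=\psi''>0$. We assume that $|\nu'|\le\nu$ on $\R$. This holds for the Bernoulli family, and for the Poisson family, where $\mu(u)=\nu(u)=e^u$.

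\paragraph{Bandit environment.}
Fix $b\ge1$. An instance consists of a compact subset $\cX$ of the Euclidean unit ball of $\R^d$ and a parameter with $\norm{\theta_\star}_2\le b$. In round $t$ the learner plays $X_t\in\cX$ and receives $Y_t\sim P_{u_t^\star}$, where $u_t^\star=\ip{X_t}{\theta_\star}$. Let $x_\star$ maximise $\ip{x}{\theta_\star}$ over $\cX$, and put
\[
u_\star=\ip{x_\star}{\theta_\star},\qquad \nu_\star=\nu(u_\star),\qquad
R_n=\sum_{t=1}^n\bigl(\mu(u_\star)-\mu(u_t^\star)\bigr).
\]
We write $\cF_t$ for the $\sigma$-algebra generated by the first $t$ arms and rewards, and $\PP_t$, $\E_t$ for conditioning on it. The standard normal distribution function is $\Phi$.

\paragraph{Problem-specific quantities.}
With $B=b+1$, let
\[
L=1\vee\sup_{|u|\le B}\nu(u),\qquad
\kappa=1\vee\sup_{|u|\le B}\frac1{\nu(u)},\qquad
\Delta=\mu(b)-\mu(-b),
\]
and let $\tilde\nu(u)$ be the value of $\nu$ at the point of $[-B,B]$ nearest to $u$. Bernoulli rewards have $L=1$. Poisson rewards have $L=\kappa=e^{b+1}$.

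\section{Algorithm and main result}

\paragraph{Estimator.}
For $\lambda\ge1$ we use the estimator suggested by \citet{perneczky2026},
\[
\hat\theta_t=\argmin_{\theta\in\R^d}\Bigl\{\frac\lambda2\norm\theta_2^2+\sum_{s=1}^t\bigl(\psi(\ip{X_s}\theta)-Y_s\ip{X_s}\theta\bigr)\Bigr\}.
\]

\paragraph{Algorithm.}
We state their algorithm with a free threshold $\epsilon\in(0,1]$ and free $\cF_{t-1}$-measurable scales $\sigma_t>0$. Ties are broken by any fixed measurable rule. Let $V_t=\lambda I+\sum_{s\le t}X_sX_s\tran$.
\begin{enumerate}
\item \emph{Warm-up.} Play $X_{t+1}\in\argmax_{x\in\cX}\norm x_{V_t^{-1}}$ until the first time $\tau$ at which $\max_{x\in\cX}\norm x_{V_\tau^{-1}}^2\le\epsilon$ or $\tau=n$. Set $G_\tau=\lambda I+\kappa^{-1}\sum_{s\le\tau}X_sX_s\tran$.
\item \emph{Thompson sampling.} For $t>\tau$, draw an independent $\eta_t\sim\mathcal N(0,I_d)$ and set
\begin{gather*}
\theta_t=\hat\theta_{t-1}+\sigma_tG_{t-1}^{-1/2}\eta_t,\qquad X_t\in\argmax_{x\in\cX}\ip x{\theta_t},\\
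G_t=G_{t-1}+w_tX_tX_t\tran,\qquad w_t=\tilde\nu(\ip{X_t}{\hat\theta_{t-1}}).
\end{gather*}
\end{enumerate}
The choice $\epsilon=1$ gives $\tau=0$. In general \citep[Appendix~B]{perneczky2026},
\begin{equation}\label{eq:tau}
\tau\le\frac{4d}\epsilon\log\Bigl(1+\frac{4d}{\epsilon\lambda}\Bigr)+1 .
\end{equation}
The original tuning has $\epsilon\le1/(\kappa L)$ and $\sigma_t=4\beta_{t-1}$. Here $(\beta_t)$ is a nondecreasing high-probability bound on $\norm{\hat\theta_t-\theta_\star}_{H_t^\star}$, where
\[
H_t^\star=\lambda I+\sum_{s=1}^t\nu(u_s^\star)X_sX_s\tran .
\]
Since $\hat\theta_0=0$, any such bound that is valid for $\norm{\theta_\star}_2=b$ gives $\sigma_t\ge4b\sqrt\lambda$. We consider all scales above this level.

\paragraph{Main result.}
Define the continuous nonincreasing function
\[
\rho(a)=\begin{cases}
1/4,&a\le1/\sqrt2,\\
\tfrac12a\sqrt{1-a^2},&1/\sqrt2\le a\le1,\\
0,&a\ge1.
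\end{cases}
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $a\in[0,1)$ and $0<\alpha<\rho(a)$. There are $d$, $b_0$ and $c>0$ such that, for every $b\ge b_0$, some Poisson instance in $\R^d$ with at most $2d+1$ arms and $\nu_\star\ge1$ has the following property. For every $n\le\exp(\kappa^c)$, every $\lambda\ge1$, every $\epsilon\in[\kappa^{-a},1]$ and all scales satisfying
\[
4b\sqrt\lambda\le\sigma_t\le\kappa^\alpha\qquad(1\le t\le n),
\]
with probability at least $1/200$ the algorithm never plays the optimal arm, and
\[
R_n\ge\nu_\star n/2 .
\]
For $a=0$, three arms in the plane suffice.
\end{theorem}

The next result shows that the threshold $\rho(a)$ is sharp. It is proved in Appendix~\ref{app:upper}.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $n\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/40]$. Put
\begin{gather*}
\Lambda=d\log\bigl(6\sqrt{1+nL}\bigr)+\log(1/\delta),\\
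\Gamma=\sqrt d+\sqrt{2\log(n/\delta)},\qquad
\ell_n=1+\log\Bigl(1+\frac{nL}{\lambda d}\Bigr),
\end{gather*}
and suppose that $\lambda\ge600b^2\Lambda$. Choose $\Omega$ in one of the following ways.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For any family, $\Omega=L$.
\item For the Poisson family, $\Omega=e^{2+2b\rho(a_\epsilon)}$, where $a_\epsilon=b^{-1}\log\bigl(1/(2\lambda b^3\epsilon)\bigr)$.
\item For any family, $\Omega=1$, provided the weight is changed to $w_t=\tilde\nu(\ip{X_t}{\hat\theta_t})$.
\end{enumerate}
If $\sigma_t=\sigma=15\sqrt{\lambda b^5\Omega}$ for all $t$, then with probability at least $1-4\delta$,
\[
R_n\le\Delta\tau+C\sigma\Gamma\sqrt{\nu_\star nd\,\ell_n}+C\Delta\kappa\sigma^2\Gamma^2d\,\ell_n ,
\]
where $C$ is a universal constant.
\end{theorem}

Inflating the perturbations increases the regret in proportion, so the two theorems determine the loss under the best tuning. We state this at a horizon long enough for the additive terms to be negligible.

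\begin{corollary}[Price of a short warm-up]\label{cor:price}
Fix $a\in[0,1)$ and $\gamma>0$, and let $\epsilon=\kappa^{-a}$ and $n=\lceil\kappa^7\rceil$. For all $d\ge d_0(a,\gamma)$ and $b\ge b_0(a,\gamma,d)$,
\[
\kappa^{\rho(a)-\gamma}\le
\inf_{\lambda\ge1,\ \sigma\ge4b\sqrt\lambda}\ \sup_{\cX,\theta_\star}\frac{\E R_n}{\sqrt{\nu_\star n}}
\le\kappa^{\rho(a)+\gamma},
\]
where $\sigma_t=\sigma$ for all $t$ and the supremum is over Poisson instances of dimension at most $d$.
\end{corollary}

\begin{remark}[When the warm-up can be reduced]
Ignore logarithms and powers of $b$, and take the smallest permitted $\lambda$. Theorem~\ref{thm:upper} then gives the leading term $d^{3/2}\sqrt{\nu_\star n}$ in three situations. By (i), Bernoulli rewards need no warm-up. By (ii) with $a_\epsilon=1$, Poisson rewards need only $\kappa d^2$ warm-up rounds, and Corollary~\ref{cor:price} shows that this power of $\kappa$ is optimal. By (iii), changing one index removes the warm-up for every family considered here, while keeping the rank-one update.

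Evaluating the curvature at the updated estimate is a device of \citet{faury2022} and \citet{zhang2025}, who use it with online estimators. The confidence radius of \citet[Theorem~1]{zhang2025} is at least of order $\sqrt L$, a factor that (iii) avoids. \citet{liu2026} instead weight each round by the smallest plausible variance.
\end{remark}

\begin{remark}[Scope]
The lower bound concerns the stated algorithm and estimator, and (iii) shows that it cannot extend to every form of Thompson sampling. The upper bound uses a scale that exceeds our confidence radius by a factor of order $b\sqrt\Omega$; we do not claim that the original factor $4$ suffices for Bernoulli rewards. We have not optimised powers of $b$ and $d$.
\end{remark}

\section{Proof of main result}

Throughout this section the rewards are Poisson and $b$ is sufficiently large. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $b\to\infty$. They depend only on $a$ and $\alpha$, and in particular are uniform over the tuning and the round. The hypothesis on the scales implies that $\lambda b^2\le\kappa^{2\alpha}$.

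Choose $r\in(a,1)$ with $r\ge1/\sqrt2$ such that $\bar r=\sqrt{1-r^2}$ satisfies $r\bar r>2\alpha$. Let
\[
\vartheta=re_1+\bar re_2,\qquad\theta_\star=b\vartheta .
\]
We call the span of $e_1,e_2$ \emph{the plane}. For small $h>0$, define two vectors in the plane and two numbers by
\begin{gather*}
q=(1-2h)e_1,\qquad z=-h\vartheta+\sqrt{(1-9h)^2-h^2}\,(\bar re_1-re_2),\\
m=(1-2h)r,\qquad g=rz_1 .
\end{gather*}
As $h\to0$ we have $(z_1,z_2)\to(\bar r,-r)$, $m\to r$ and $g\to r\bar r$. Also, the angle of the planar cone
\[
\cC=\{v:0<\ip zv<\ip qv\}
\]
tends to $\pi/4+\frac12\arccos r$. We may therefore fix $h\in(0,1/100)$ such that this angle is at least $\pi/4$ and
\begin{equation}\label{eq:h}
z_1>0,\qquad z_2\le-\tfrac12,\qquad z_1+|z_2|>1,\qquad 2\alpha<g<m,\qquad a<m-h .
\end{equation}
Put $c=g/2-\alpha$. By extending the horizon if necessary, we may assume that $n=\lfloor\exp(\kappa^c)\rfloor$.

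Let $d=\lceil36/h^2\rceil$ and $k=d-1$. Let $f_1,\dots,f_k$ be the vertices of a regular simplex in the span of $e_3,\dots,e_d$, with $\sum_if_i=0$ and $\norm{f_i}_2=1/b$. The arms are $z$ and
\begin{gather*}
y_i=q+f_i,\qquad x_i=-y_i+hz\qquad(1\le i\le k),\\
z'=-(1+5h)z-4hq,\qquad x_\star=(1-h^2/2)(q-hz).
\end{gather*}
Since $\norm z_2=1-9h$, all of them lie in the unit ball. The $y_i$ form a basis of $e_2^\perp$, and their average is $q$. For every $v$ in the segment $\cS$ joining $re_1$ to $\vartheta$,
\begin{equation}\label{eq:values}
\ip{y_i}v=m,\qquad\ip{x_i}v\le-(m-h),\qquad-h\le\ip zv\le g,\qquad\ip{z'}v\le-h .
\end{equation}
Moreover, $\ip z\vartheta=-h$ and $\ip{x_\star}\vartheta=(1-h^2/2)(m+h^2)\ge m+h^2/3$. Thus $x_\star$ is optimal, $\nu_\star\ge1$, and every other arm has mean at most $\nu_\star/2$. It remains to show that $x_\star$ is never played.

Call the arms $y_i$ \emph{bright}, and the arms $x_i$, $z$, $z'$ \emph{dark}. Bright arms have large rewards, but say nothing about the second coordinate of $\theta_\star$. Dark arms almost always return zero. The arm $z$ is the one whose variance will be over-predicted; the purpose of $z'$ and the $x_i$ is to keep the warm-up away from $z$ and $x_\star$. The next lemma, proved in Appendix~\ref{app:warmup}, confirms that they do.

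\begin{lemma}[Warm-up counts]\label{lem:counts}
The warm-up plays neither $z$ nor $x_\star$, and plays $z'$ at most $O(\lambda b^2)$ times. Moreover, $\tau=O(b\kappa^a)$ and $G_\tau=\lambda I+o(1)$.
\end{lemma}

For a dark arm $x$, let $\bar N_x$ be $\lfloor\sqrt b\rfloor$ plus the deterministic number of times it is played in the warm-up. By Lemma~\ref{lem:counts}, \eqref{eq:h} and \eqref{eq:values}, uniformly over $v\in\cS$,
\begin{equation}\label{eq:dark}
\sum_{x\text{ dark},\ x\ne z}\bar N_xe^{b\ip xv}\le O(b\kappa^a)e^{-(m-h)b}+O(\lambda b^2)e^{-hb}=o(\lambda).
\end{equation}
We say that the history at time $t\ge\tau$ is \emph{typical} if
\begin{enumerate}[label=(T\arabic*)]
\item $x_\star$ has not been played, and dark arms have been played at most $\sqrt b$ times in total since the warm-up;
\item the rewards received from dark arms sum to at most $\lambda$;
\item each bright arm $y_i$ that has been played has an empirical mean $\bar Y_i$ satisfying $|\log\bar Y_i-mb|\le1/b$.
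\end{enumerate}

\begin{lemma}[Typical rewards]\label{lem:rewards}
On an event $\cE_Y$ of probability $1-o(1)$, condition \textup{(T1)} implies \textup{(T2)} and \textup{(T3)} at every time $t\ge\tau$.
\end{lemma}

\begin{proof}
Draw an independent sequence of rewards for each arm in advance. The first $\bar N_x$ rewards of the dark arms $x$ have total expectation $o(\lambda)+O(\sqrt b\,e^{-hb})=o(\lambda)$, by \eqref{eq:dark}. By Markov's inequality, their sum is at most $\lambda$ with probability $1-o(1)$.

The running means of a bright arm form a reverse martingale. By Doob's maximal inequality, they all lie within $e^{mb}/(2b)$ of $e^{mb}$, except with probability at most $4b^2e^{-mb}$. A union bound over the $k$ bright arms completes the proof.
\end{proof}

We next locate the estimate on a typical history.

\begin{lemma}[Location of the estimate]\label{lem:estimate}
Suppose that the history at time $t$ is typical. Then $\norm{\hat\theta_t}_2\le b+O(1)$. If a bright arm has been played, then
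\[
\ip{e_1}{\hat\theta_t}=rb+O(1),\qquad
\ip{y_i}{\hat\theta_t}=mb+O(1)\ \text{ for all }i,\qquad
2\le\ip z{\hat\theta_t}\le gb+O(1).
\]
If in addition $z$ has not been played, then $|\ip{e_2}{\hat\theta_t}|\le2$, and so $\ip z{\hat\theta_t}=gb+O(1)$.
\end{lemma}

\begin{proof}
Let $N_i$ and $N_z$ count the plays of $y_i$ and $z$, and let $\mathcal D$ be the set of rounds up to $t$ in which a dark arm was played. With $\phi(u)=e^u-1-u\ge0$, the objective defining $\hat\theta_t$ differs by a constant from
\[
\mathcal L(\theta)=\frac\lambda2\norm\theta_2^2+\sum_{i:N_i>0}N_i\bar Y_i\,\phi\bigl(\ip{y_i}\theta-\log\bar Y_i\bigr)+\sum_{s\in\mathcal D}\bigl(e^{\ip{X_s}\theta}-Y_s\ip{X_s}\theta\bigr).
\]
Choose $v\in e_2^\perp$ such that $\ip{y_i}v$ equals $\log\bar Y_i-mb$ if $N_i>0$, and zero otherwise. By (T3), $|\ip qv|\le1/b$ and $|\ip{bf_i}v|\le2$ for all $i$, so $\norm v_2=O(1)$. The middle sum vanishes at $\theta_\star+v$. Hence \eqref{eq:dark}, (T1) and (T2) give
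\[
\mathcal L(\hat\theta_t)\le\mathcal L(\theta_\star+v)\le\lambda b^2/2+O(\lambda b).
\]
By (T2), the first and last terms of $\mathcal L(\theta)$ add up to at least $\frac\lambda2(\norm\theta_2-1)^2-\frac\lambda2$. It follows that $\norm{\hat\theta_t}_2\le b+O(1)$, and that the middle sum at $\hat\theta_t$ is at most $\lambda b^2\le\kappa^{2\alpha}=o(e^{mb})$. Thus $\ip{y_i}{\hat\theta_t}=mb+o(1)$ whenever $N_i>0$. Since $|\ip{f_j}{\hat\theta_t}|\le2$ for all $j$, the claims about $e_1$ and the bright arms follow.

Now let $\theta(\omega)$ be $\hat\theta_t$ with its second coordinate replaced by $\omega$, and let $\Psi(\omega)$ be the derivative of $\mathcal L(\theta(\omega))$. The function $\Psi$ is strictly increasing and vanishes at $\ip{e_2}{\hat\theta_t}$. Bright arms do not contribute to it. For each $\omega\in[-2,\bar rb]$ there is a $v'\in\cS$ such that $\ip x{\theta(\omega)}=b\ip x{v'}+O(1)$ for every arm $x$. For these $\omega$, \eqref{eq:dark} and (T2) give
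\[
\bigl|\Psi(\omega)-\lambda\omega-N_zz_2e^{\ip z{\theta(\omega)}}\bigr|\le\lambda+o(\lambda).
\]
As $z_2<0$, we obtain $\Psi(-2)<0$. Therefore $\ip{e_2}{\hat\theta_t}>-2$ and $\ip z{\hat\theta_t}\le gb+O(1)$. If $N_z=0$, then also $\Psi(2)>0$, which proves the last claim.

Finally, define $\omega_0$ by $\ip z{\theta(\omega_0)}=2$. Then $\omega_0=gb/|z_2|+O(1)$, which lies in $[0,\bar rb]$ because $g-|z_2|\bar r=-h$. Hence $\Psi(\omega_0)\ge\lambda(\omega_0-2)-e^2\sqrt b>0$. This gives $\ip{e_2}{\hat\theta_t}<\omega_0$, that is, $\ip z{\hat\theta_t}>2$.
\end{proof}

Once a bright arm has been seen, the predicted variance of $z$ is therefore about $e^{gb}$, while its true variance is $e^{-hb}$. The algorithm has a constant chance of playing $z$ at such a moment.

\begin{lemma}[The first two samples]\label{lem:two}
If the history at time $\tau$ is typical, then $\PP_\tau(X_{\tau+1}\text{ is bright})\ge0.08$. If $X_{\tau+1}$ is bright and the history at time $\tau+1$ is typical, then $\PP_{\tau+1}(X_{\tau+2}=z)\ge0.08$.
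\end{lemma}

\begin{proof}
By the Neyman--Pearson lemma, translating a set of standard Gaussian measure $p$ by a vector of norm at most $1/4$ leaves it with measure at least $\Phi(\Phi^{-1}(p)-1/4)$. For a planar cone of angle at least $\pi/4$, this is at least
\begin{equation}\label{eq:shift}
\Phi\bigl(\Phi^{-1}(1/8)-1/4\bigr)>0.0805 .
\end{equation}

Let $t\in\{\tau+1,\tau+2\}$ and $\bar\sigma=\sigma_t/\sqrt\lambda\ge4b$. In both cases $G_{t-1}/\lambda=I+wyy\tran+o(1)$ for a bright arm $y$ and some $w\ge0$, with $w=0$ in the first case. Both $G_{t-1}/\lambda$ and $I+wyy\tran$ dominate $I$, so their inverses differ by $o(1)$. Also $y/\norm y_2=e_1+o(1)$, and the matrix square root is uniformly continuous on $\{A:0\preceq A\preceq I\}$. Therefore
\[
(G_{t-1}/\lambda)^{-1/2}=\operatorname{diag}(\chi,1,\dots,1)+o(1)
\]
for some $\chi\in[0,1]$, with $\chi=1$ in the first case. Every arm is within $1/b$ of the plane. By Lemma~\ref{lem:estimate}, for all $x\in\cX$,
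\begin{equation}\label{eq:planar}
\ip x{\theta_t}/\bar\sigma=\ip xv+o(1)(1+\norm{\eta_t}_2),\qquad
v=\bar v+\chi\eta_{t,1}e_1+\eta_{t,2}e_2,
\end{equation}
where $\bar v$ is an $\cF_{t-1}$-measurable vector in the plane with $\norm{\bar v}_2\le1/4$. In the second case we may take $\bar v$ to be a nonnegative multiple of $e_1$. Write $Q=\ip qv$ and $Z=\ip zv$. At $v$, the arms $y_i$, $x_i$, $z$, $z'$ and $x_\star$ have respective values
\[
Q,\qquad-Q+hZ,\qquad Z,\qquad-(1+5h)Z-4hQ,\qquad(1-h^2/2)(Q-hZ).
\]

In the first case, $v\in\cC$ with probability at least $0.0805$, by \eqref{eq:shift}. The bright arms then beat all others by at least $\min(Q-Z,hZ)>0$. Since $Q-Z$ and $Z$ have bounded densities, the error in \eqref{eq:planar} overturns this margin with probability $o(1)$.

In the second case, the event $0<\eta_{t,1}<-\eta_{t,2}-1/4$ has probability at least $0.0805$, again by \eqref{eq:shift}. On this event $0\le v_1\le-v_2$ and $-v_2\ge1/4$. By \eqref{eq:h},
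\[
Q\ge0,\qquad Z\ge\tfrac18,\qquad Z-Q\ge|z_2||v_2|-(1-z_1)v_1\ge\tfrac14(z_1+|z_2|-1).
\]
So $z$ beats every other arm by a fixed positive margin, which the error overturns with probability $o(1)$.
\end{proof}

For $t\ge\tau+2$, let $\cT_t\in\cF_t$ be the event that $X_{\tau+1}$ is bright, $X_{\tau+2}=z$, and the history is typical at all times $\tau,\dots,t$. From here the algorithm could recover by playing $x_\star$, or by playing dark arms very often. We rule out the second possibility by reflecting the perturbation. Call a bright arm \emph{fresh} in round $t$ if it was not played in rounds $\tau+3,\dots,t-1$.

\begin{lemma}[Reflection bound]\label{lem:reflect}
For $\tau+3\le t\le n$, on $\cT_{t-1}$,
\[
\PP_{t-1}(X_t=x_\star)=o(1/n),\qquad
\PP_{t-1}(X_t\text{ is dark})\le\PP_{t-1}(X_t\text{ is fresh})+o(1/n).
\]
\end{lemma}

\begin{proof}
Let $\xi=\theta_t-\hat\theta_{t-1}$. Call an arm \emph{frozen} if it is $z$ or a bright arm that is not fresh. By Lemma~\ref{lem:estimate} and $g<m<1$, each frozen arm $x$ has entered $G_{t-1}$ with weight at least $e^{gb-O(1)}$. The conditional variance of $\ip x\xi$ is therefore
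\[
\sigma_t^2\norm x_{G_{t-1}^{-1}}^2=O(\kappa^{2\alpha-g})=O(\kappa^{-2c}).
\]
Call $\xi$ \emph{quiet} if $|\ip x\xi|\le1$ for every frozen $x$. Since $n\le\exp(\kappa^c)$, the Gaussian tail bound shows that $\xi$ is quiet with conditional probability $1-o(1/n)$.

Fix a quiet $\xi$ and put $\theta^\pm=\hat\theta_{t-1}\pm\xi$. By Lemma~\ref{lem:estimate},
\[
1\le\ip z{\theta^\pm}\le gb+O(1).
\]
If $\ip q{\theta^+}\ge0$, then $\ip{x_\star}{\theta^+}<\ip q{\theta^+}\le\max_i\ip{y_i}{\theta^+}$. Otherwise $\ip{x_\star}{\theta^+}<0<\ip z{\theta^+}$. In neither case is $x_\star$ played, which proves the first claim.

Let $U^\pm=\max_i\ip{y_i}{\pm\xi}$, so that $U^++U^-\ge0$. The definitions of the arms and Lemma~\ref{lem:estimate} give
\begin{equation}\label{eq:compare}
\max_i\ip{y_i}{\theta^\pm}\ge mb+U^\pm-O(1),\qquad
\max_{x\text{ dark}}\ip x{\theta^\pm}\le gb+(U^\mp)_++O(1).
\end{equation}
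Suppose that a dark arm is selected at $\theta^+$. Then
\[
(U^-)_+\ge U^++(m-g)b-O(1).
\]
This is impossible if $U^-\le0$, since then $U^+\ge0$. Hence the inequality holds with $U^-$ on the left. Using $U^+\ge-U^-$, we conclude that
\[
U^-\ge(U^+)_+\qquad\text{and}\qquad U^-\ge(m-g)b/2-O(1).
\]
By the first inequality and \eqref{eq:compare}, the best bright arm beats every dark arm at $\theta^-$. By the second, it also beats every frozen bright arm, whose value is $mb+O(1)$. Since $-\xi$ is quiet, $x_\star$ is not selected at $\theta^-$. So the arm selected at $\theta^-$ is fresh. As $\xi$ and $-\xi$ have the same conditional law, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemmas~\ref{lem:counts}, \ref{lem:rewards} and~\ref{lem:two}, $\PP(\cT_{\tau+2})\ge0.08^2-o(1)$. A fresh arm is played in at most $k$ of the rounds $t\ge\tau+3$. Summing the bounds of Lemma~\ref{lem:reflect} therefore gives
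\[
\E\sum_{t=\tau+3}^n\mathbf 1\{\cT_{t-1},\,X_t=x_\star\}=o(1),\qquad
\E\sum_{t=\tau+3}^n\mathbf 1\{\cT_{t-1},\,X_t\text{ is dark}\}\le k+o(1).
\]
By Markov's inequality, with probability $1-o(1)$ the first sum is zero and the second is at most $\sqrt b-1$. Intersect this event with $\cT_{\tau+2}\cap\cE_Y$. On the intersection, $\cT_{t-1}$ implies (T1) at time $t$, and hence $\cT_t$. By induction,
\[
\PP(\cT_n)\ge0.0064-o(1)\ge1/200 .
\]
On $\cT_n$ the optimal arm is never played, and each round has regret at least $\nu_\star/2$.

The size of $d$ and the presence of the arms $x_i$ and $z'$ were needed only for Lemma~\ref{lem:counts}. If $a=0$, then $\tau=0$ and that lemma is trivial. The same proof then applies with $d=2$, $y_1=q$ and $\cX=\{q,z,x_\star\}$.
\end{proof}

\appendix

\section{Upper bound}\label{app:upper}

We first show that $\norm{\hat\theta_t-\theta_\star}_{G_t}\le\sigma$, and then that this alone gives variance-sensitive regret. Let
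\[
D(u,v)=\psi(u)-\psi(v)-\mu(v)(u-v).
\]
The following inequalities are of the type introduced by \citet{bach2010}.

\begin{proposition}[Self-concordance]\label{prop:sc}
For all $u,v\in\R$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\nu(u)\le e\nu(v)+4D(u,v)$ and $\nu(v)\le e\nu(u)+4D(u,v)$;
\item $|\mu(u)-\mu(v)|\ge\nu(v)|u-v|/(1+|u-v|)$;
\item $D(u,v)\le\nu(v)(u-v)^2$ if $|u-v|\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\log\nu$ is $1$-Lipschitz. With $x=|u-v|$, we have $D(u,v)=\int_0^x(x-s)\nu(v\pm s)\,ds$, where the sign is that of $u-v$. Part (a) is immediate if $x\le1$. If $x>1$, restricting the integral to $[0,1]$ gives $D(u,v)\ge\nu(v)/e$, and restricting it to $[x-1,x]$ gives $D(u,v)\ge(1-2/e)\nu(u)\ge\nu(u)/4$. Part (b) follows from $\int_0^xe^{-s}ds\ge x/(1+x)$. Part (c) follows from $e^x-1-x\le x^2$ on $[0,1]$.
\end{proof}

Put $D_s(\theta)=D(\ip{X_s}\theta,u_s^\star)$, and define the noiseless objective and the noise by
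\[
F_t(\theta)=\frac\lambda2\norm\theta_2^2+\sum_{s=1}^tD_s(\theta),\qquad
S_t=\sum_{s=1}^t\bigl(Y_s-\mu(u_s^\star)\bigr)X_s .
\]
Let $\bar\theta_t$ minimise $F_t$, and let $\bar H_t=\nabla^2F_t(\bar\theta_t)$. We have $\nabla F_t(\hat\theta_t)=S_t$, $\nabla F_t(\theta_\star)=\lambda\theta_\star$ and $\nabla^2F_t(\theta_\star)=H_t^\star$. By Proposition~\ref{prop:sc}(b), for all $\theta,\theta'$,
\begin{equation}\label{eq:monotone}
\norm{\theta-\theta'}_{\nabla^2F_t(\theta)}^2\le(1+\norm{\theta-\theta'}_2)\,\ip{\nabla F_t(\theta)-\nabla F_t(\theta')}{\theta-\theta'}.
\end{equation}

\begin{lemma}[The noiseless path]\label{lem:path}
For every sequence of arms and every $t\ge0$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\ip{\bar\theta_t}{\theta_\star-\bar\theta_t}\ge0$, so both $\norm{\bar\theta_t}_2$ and $\norm{\bar\theta_t-\theta_\star}_2$ are at most $\norm{\theta_\star}_2$;
\item $\sum_{s=1}^t\bigl(D_s(\bar\theta_s)+\frac\lambda2\norm{\bar\theta_s-\bar\theta_{s-1}}_2^2\bigr)\le\lambda b^2/2$;
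\item $H_t^\star\preceq3b^2\bar H_t$ and $\bar H_t\preceq3b^2H_t^\star$;
\item $\norm{\bar\theta_t-\theta_\star}_H^2\le2\lambda b^3$ for $H\in\{\bar H_t,H_t^\star\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nonnegative convex function $\sum_{s\le t}D_s$ vanishes at $\theta_\star$ and has gradient $-\lambda\bar\theta_t$ at $\bar\theta_t$. Its tangent inequality at $\bar\theta_t$ gives (a).

Part (b) is a strongly convex form of the be-the-leader argument \citep{kalai2005}. We have
\[
F_s(\bar\theta_s)\ge F_{s-1}(\bar\theta_{s-1})+\frac\lambda2\norm{\bar\theta_s-\bar\theta_{s-1}}_2^2+D_s(\bar\theta_s).
\]
Sum over $s$, and use $F_0(\bar\theta_0)=0$ and $F_t(\bar\theta_t)\le F_t(\theta_\star)\le\lambda b^2/2$.

The last bound also gives $\sum_{s\le t}D_s(\bar\theta_t)\le\lambda b^2/2$. By Proposition~\ref{prop:sc}(a),
\[
H_t^\star\preceq\lambda I+e(\bar H_t-\lambda I)+2\lambda b^2I\preceq3b^2\bar H_t,
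\]
and the same holds with the two matrices exchanged. This proves (c). For (d), apply \eqref{eq:monotone} to $\bar\theta_t$ and $\theta_\star$ in both orders. By (a), its right-hand side is at most $(1+b)\lambda b^2$.
\end{proof}

The next lemma is a crude form of the self-normalised bounds of \citet{faury2020} and \citet{janz2024}. It holds for every $\lambda\ge1$ and $\delta\in(0,1)$.

\begin{lemma}[Noise bound]\label{lem:noise}
Let $\Xi_t=\Lambda I+\sum_{s\le t}\nu(u_s^\star)X_sX_s\tran$. The event
\[
\cE^\star=\bigl\{\norm{S_t}_{\Xi_t^{-1}}\le7\sqrt\Lambda\ \text{ for all }t\le n\bigr\}
\]
has probability at least $1-\delta$.
\end{lemma}

\begin{proof}
For fixed $v$ in the unit ball, $\exp\bigl(\ip v{S_t}-\sum_{s\le t}D_s(\theta_\star+v)\bigr)$ is a martingale with mean one. By Proposition~\ref{prop:sc}(c), the sum in the exponent is at most $\norm v_{\Xi_t}^2$. Take a net of the unit ball with mesh $1/(2\sqrt{1+nL})$ and at most $(6\sqrt{1+nL})^d$ points. By Ville's inequality and a union bound, with probability at least $1-\delta$,
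\[
\ip v{S_t}\le\norm v_{\Xi_t}^2+\Lambda\qquad\text{for all $t\le n$ and all $v$ in the net.}
\]
Suppose that $S_t\ne0$. The vector $v^\circ=\sqrt\Lambda\,\Xi_t^{-1}S_t/\norm{S_t}_{\Xi_t^{-1}}$ has $\Xi_t$-norm $\sqrt\Lambda$, and so lies in the unit ball. Since $\Xi_t\preceq\Lambda(1+nL)I$, some net point $v$ satisfies $\norm{v-v^\circ}_{\Xi_t}\le\sqrt\Lambda/2$. For this point,
\[
\tfrac12\sqrt\Lambda\,\norm{S_t}_{\Xi_t^{-1}}\le\ip v{S_t}\le\tfrac94\Lambda+\Lambda .\qedhere
\]
\end{proof}

\begin{lemma}[Validity of the sampling matrix]\label{lem:valid}
Under the assumptions of Theorem~\ref{thm:upper}, on $\cE^\star$ we have $\norm{\hat\theta_t-\theta_\star}_{G_t}\le\sigma$ for $\tau\le t\le n$.
\end{lemma}

\begin{proof}
\emph{Tracking the noiseless path.} Since $H_t^\star\succeq\Xi_t$, Lemma~\ref{lem:path}(c) gives $\norm{S_t}_{\bar H_t^{-1}}\le7b\sqrt{3\Lambda}\le\sqrt\lambda/2$ for all $t\le n$. By \eqref{eq:monotone},
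\[
\sqrt\lambda\,\norm{\hat\theta_t-\bar\theta_t}_2\le\norm{\hat\theta_t-\bar\theta_t}_{\bar H_t}\le(1+\norm{\hat\theta_t-\bar\theta_t}_2)\sqrt\lambda/2 .
\]
Thus $\norm{\hat\theta_t-\bar\theta_t}_2\le1$ and $\norm{\hat\theta_t-\bar\theta_t}_{\bar H_t}\le\sqrt\lambda$. Parts (c) and (d) of Lemma~\ref{lem:path} now give
\begin{equation}\label{eq:radius}
\norm{\hat\theta_t-\theta_\star}_{H_t^\star}\le\sqrt{3\lambda b^2}+\sqrt{2\lambda b^3}\le\sqrt{10\lambda b^3}.
\end{equation}

\emph{Over-prediction in one round.} We claim that in cases (i) and (ii), for $\tau<s\le n$,
\begin{equation}\label{eq:overshoot}
w_s\le\Omega\,\bigl(1\vee\nu(u_s^\star)\bigr).
\end{equation}
In case (i) this holds because $w_s\le L$. In case (ii), write $\bar\theta=\bar\theta_{s-1}$ and $p=\norm{\bar\theta}_2/b\in[0,1]$. As $w_s\le1\vee e^{\ip{X_s}{\bar\theta}+1}$, it suffices to show that
\[
\ip{X_s}{\bar\theta}\le(u_s^\star)_++1+2b\rho(a_\epsilon).
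\]
This is clear if $\bar\theta=0$, so assume otherwise. Suppose first that $p\le a_\epsilon$. We have $\bar H_{s-1}\succeq e^{-pb}V_\tau$, so the stopping rule of the warm-up and Lemma~\ref{lem:path}(d) give
\[
\ip{X_s}{\bar\theta-\theta_\star}^2\le e^{pb}\epsilon\cdot2\lambda b^3\le1,
\]
which suffices. Suppose instead that $p>a_\epsilon$. By Lemma~\ref{lem:path}(a), the component of $\bar\theta$ along $\theta_\star$ lies between $p^2b$ and $\norm{\theta_\star}_2$. The distance from $\bar\theta$ to the segment $[0,\theta_\star]$ is therefore at most
\[
bp\sqrt{1-p^2}\le2b\rho(p)\le2b\rho(a_\epsilon).
\]
On that segment $\ip{X_s}\cdot$ is at most $(u_s^\star)_+$. This proves \eqref{eq:overshoot}.

\emph{Summing over rounds.} Call round $s$ a \emph{jump} if $\norm{\bar\theta_s-\bar\theta_{s-1}}_2>1$. By Lemma~\ref{lem:path}(b), there are at most $b^2$ jumps. If $s>\tau$ is not a jump, or if we are in case (iii), then $w_s$ is evaluated at a parameter within distance $2$ of $\bar\theta_s$. The function $\log\tilde\nu$ is $1$-Lipschitz, and clipping $u$ to $[-B,B]$ does not increase $D(u,u_s^\star)$. For these rounds, Proposition~\ref{prop:sc}(a) gives
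\[
w_s\le e^2\tilde\nu(\ip{X_s}{\bar\theta_s})\le e^3\nu(u_s^\star)+4e^2D_s(\bar\theta_s).
\]
Use \eqref{eq:overshoot} for the remaining rounds $s>\tau$, and $1/\kappa\le\nu(u_s^\star)$ for $s\le\tau$. By Lemma~\ref{lem:path}(b),
\[
G_t\preceq(\lambda+2e^2\lambda b^2+\Omega b^2)I+e^3\Omega\sum_{s=1}^t\nu(u_s^\star)X_sX_s\tran\preceq21b^2\Omega H_t^\star .
\]
With \eqref{eq:radius}, this gives $\norm{\hat\theta_t-\theta_\star}_{G_t}^2\le210\lambda b^5\Omega\le\sigma^2$.
\end{proof}

The regret analysis uses the saturated-arm argument of \citet{agrawal2013}, applied to both the gaps and their squares. The squares bound the number of rounds spent far from the optimum, which takes the place of localisation.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All sums below run over $\tau<t\le n$, and $C$ denotes universal constants. Put
\[
\zeta=\sigma(1+\Gamma),\qquad W_t(x)=\zeta\norm x_{G_{t-1}^{-1}},\qquad Z_t=1\wedge W_t(X_t),\qquad\gap(x)=u_\star-\ip x{\theta_\star}.
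\]
Call $x$ \emph{unsaturated} if $\gap(x)\le W_t(x)$. The unsaturated arms form a compact set containing $x_\star$. Let $\underline W_t$ be the minimum of $W_t$ over this set, and let $\mathcal V_t\in\cF_t$ be the event $\norm{\hat\theta_t-\theta_\star}_{G_t}\le\sigma$.

Gaussian concentration gives $\PP(\norm{\eta_t}_2>\Gamma)\le\delta/n$. On $\mathcal V_{t-1}\cap\{\norm{\eta_t}_2\le\Gamma\}$ we have $|\ip x{\theta_t-\theta_\star}|\le W_t(x)$ for every arm. Comparing $X_t$ with an arm attaining $\underline W_t$ then gives
\begin{equation}\label{eq:gap}
\gap(X_t)\le2\underline W_t+W_t(X_t).
\end{equation}
If in addition $\ip{x_\star}{\theta_t}\ge u_\star$, then $X_t$ is unsaturated. On $\mathcal V_{t-1}$ this additional inequality has conditional probability at least $\Phi(-1)$. So $X_t$ is unsaturated with conditional probability at least $\Phi(-1)-1/40\ge1/8$, and on $\mathcal V_{t-1}$,
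\[
(1\wedge\underline W_t)^j\le8\,\E_{t-1}Z_t^j,\qquad j=1,2 .
\]
For a random variable $Z\in[0,1]$ we have $\E e^{-Z}\le e^{-\E Z/2}$. Markov's inequality for the corresponding supermartingale shows that, for each $j$, with probability at least $1-\delta$,
\[
\sum_t\E_{t-1}Z_t^j\le2\sum_tZ_t^j+2\log(1/\delta).
\]
Work on the intersection of these two events with $\cE^\star$ and $\{\max_t\norm{\eta_t}_2\le\Gamma\}$, which has probability at least $1-4\delta$. By Lemma~\ref{lem:valid} and \eqref{eq:gap},
\begin{equation}\label{eq:moments}
\sum_t\bigl(1\wedge\gap(X_t)\bigr)^j\le C\Bigl(\sum_tZ_t^j+\log(1/\delta)\Bigr),\qquad j=1,2 .
\end{equation}

Every weight is at most $L$, so the elliptical potential lemma \citep[Lemma~19.4]{lattimore2020} gives
\begin{equation}\label{eq:potential}
\sum_t\norm{X_t}_{V_{t-1}^{-1}}^2\le2d\ell_n,\qquad
\sum_t1\wedge\bigl(w_t\norm{X_t}_{G_{t-1}^{-1}}^2\bigr)\le2d\ell_n .
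\end{equation}
Let $J=\kappa\zeta^2d\ell_n$, which is at least $\log(1/\delta)$. Since $G_{t-1}\succeq V_{t-1}/\kappa$, we have $\sum_tZ_t^2\le2J$. Call round $t$ \emph{good} if $\gap(X_t)$, $W_t(X_t)$ and $w_t\norm{X_t}_{G_{t-1}^{-1}}^2$ are all at most one. By \eqref{eq:moments} with $j=2$ and \eqref{eq:potential}, at most $CJ$ rounds are not good.

In a good round, Lemma~\ref{lem:valid} and $G_t\succeq G_{t-1}$ show that $\ip{X_t}{\hat\theta_{t-1}}$ and $\ip{X_t}{\hat\theta_t}$ are both within one of $u_t^\star$, and so within two of $u_\star$. Thus $w_t\ge e^{-2}\nu_\star$ in each of the cases (i)--(iii). By Cauchy--Schwarz and \eqref{eq:potential},
\[
\sum_tZ_t\le CJ+e\zeta\sqrt{2nd\ell_n/\nu_\star}.
\]
A good round has regret at most $e\nu_\star\gap(X_t)$, and any round has regret at most $\Delta$. By \eqref{eq:moments} with $j=1$,
\[
R_n\le\Delta\tau+C\zeta\sqrt{\nu_\star nd\ell_n}+C(\Delta+\nu_\star)J .
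\]
Finally, $\zeta\le2\sigma\Gamma$, and $\nu_\star\le2\Delta$ by Proposition~\ref{prop:sc}(b), since one of $u_\star\pm1$ lies in $[-b,b]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
For the upper bound, fix $d$ and apply Theorem~\ref{thm:upper}(ii) with $\delta=1/n$ and $\lambda=600b^2\Lambda=O(b^3)$. This tuning is also admissible in smaller dimensions. As $b\to\infty$ we have $a_\epsilon\to a$, so $\sigma=\kappa^{\rho(a)+o(1)}$. The additive terms, including the contribution $4\Delta$ of the failure event, total at most $\kappa^{5/2+o(1)}$. Since $\sqrt{\nu_\star n}\ge\kappa^3$, the upper bound follows.

For the lower bound we may assume that $\gamma<\rho(a)$. Put $\alpha=\rho(a)-\gamma/2$, and take $d_0$ from Theorem~\ref{thm:lower}. If $\sigma\le\kappa^\alpha$, that theorem provides an instance with $\E R_n/\sqrt{\nu_\star n}\ge\sqrt n/400$, which suffices.

Suppose that $\sigma>\kappa^\alpha$. Let $\Lambda=O(b)$ be defined with $d=1$ and $\delta=1/2$, and consider the instance
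\[
\cX=\{-\iota,\iota\},\qquad\theta_\star=1,\qquad\iota=\frac{\kappa^\alpha}{17\Lambda\sqrt n}\le\frac1{17\Lambda}.
\]
Here $\iota^2\le\epsilon$, so $\tau=0$. Fix $t\le n$. With probability at least $1/2$, the bound in Lemma~\ref{lem:noise} holds at all times $s<t$, and then $|S_s|\le7\Lambda\sqrt{H_s^\star}$. By Proposition~\ref{prop:sc}(b),
\[
\frac{|\hat\theta_s-1|}{1+\iota|\hat\theta_s-1|}\le\frac{|S_s|+\lambda}{H_s^\star}\le1+\frac{7\Lambda}{\sqrt\lambda}\le\frac1{2\iota}.
\]
Hence $|\hat\theta_s|\le3+14\Lambda/\sqrt\lambda\le17\Lambda$ for $s<t$. All weights so far are then at most $e$, so $G_{t-1}\le\lambda+en\iota^2$ and, for large $b$,
\[
|\hat\theta_{t-1}|\sqrt{G_{t-1}}\le3\sqrt\lambda+14\Lambda+\sqrt e\,\kappa^\alpha\le17\sigma .
\]
It follows that $\PP(X_t=-\iota)\ge\Phi(-17)/2$. Each such round has regret at least $2\iota$, and $\nu_\star\le e$. Therefore, for large $b$,
\[
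\frac{\E R_n}{\sqrt{\nu_\star n}}\ge\frac{\Phi(-17)\,\kappa^\alpha}{17\sqrt e\,\Lambda}\ge\kappa^{\rho(a)-\gamma}.\qedhere
\]
\end{proof}

\section{Warm-up and optimal design}\label{app:warmup}

The warm-up is a regularised version of the procedure of \citet{wynn1970}, which converges to a D-optimal design. We need the following quantitative form of that convergence.

\begin{proposition}[Interior arms are abandoned]\label{prop:wynn}
Let $\Sigma$ be the second-moment matrix of a distribution on $\cX$. Suppose that $\Sigma$ is invertible and that $\norm x_{\Sigma^{-1}}^2\le d$ for all $x\in\cX$. There is a constant $C_d$, depending only on $d$, such that the warm-up satisfies $\norm{X_{t+1}}_{\Sigma^{-1}}^2>d/4$ whenever $C_d\lambda\tr\Sigma^{-1}\le t<\tau$.
\end{proposition}

\begin{proof}
Let $A_t=\Sigma^{-1/2}V_t\Sigma^{-1/2}$ and $K_t=(\det A_t)^{1/d}$. Averaging over the distribution and applying the arithmetic--geometric mean inequality, for $t<\tau$,
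\begin{equation}\label{eq:leverage}
\norm{X_{t+1}}_{V_t^{-1}}^2\ge\tr A_t^{-1}\ge d/K_t .
\end{equation}
By the matrix determinant lemma,
\[
K_{t+1}\ge K_t(1+d/K_t)^{1/d}\ge K_t+\frac{K_t}d\log(1+d/K_t)\ge K_t+\frac{K_t}{K_t+d}.
\]
Since $\Sigma\preceq I$, we have $K_0\ge1$. The recursion first gives $K_t\ge t/(d+1)$. Substituting this back shows that $K_t/t$ is bounded below by a sequence that tends to one and depends only on $d$.

Also, $\tr A_t\le\lambda\tr\Sigma^{-1}+td$. The eigenvalues $\varsigma_1,\dots,\varsigma_d$ of $A_t/t$ therefore satisfy
\[
\sum_{j=1}^d(\varsigma_j-1-\log\varsigma_j)\le\frac{\lambda\tr\Sigma^{-1}}t-d\log\frac{K_t}t .
\]
As $\lambda\tr\Sigma^{-1}\ge1$, we can choose $C_d$ so that the right-hand side is less than $1/10$ for $t\ge C_d\lambda\tr\Sigma^{-1}$. Every summand is nonnegative, so every $\varsigma_j$ then lies in $(1/2,2)$. By \eqref{eq:leverage},
\[
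\frac d{2t}<\tr A_t^{-1}\le\norm{X_{t+1}}_{V_t^{-1}}^2\le\frac2t\norm{X_{t+1}}_{\Sigma^{-1}}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
The bound on $\tau$ follows from \eqref{eq:tau}, and gives $\norm{G_\tau-\lambda I}_{\mathrm{op}}\le\tau/\kappa=o(1)$. Next,
\[
z=-\frac1{1+5h}\Bigl(z'+\frac{4h}k\sum_{i=1}^ky_i\Bigr),\qquad
x_\star=-\frac{1-h^2/2}k\sum_{i=1}^kx_i .
\]
In both expressions the absolute values of the coefficients sum to less than one. So neither $z$ nor $x_\star$ maximises any norm over $\cX$, and the warm-up plays neither.

Let $\Sigma$ correspond to the uniform distribution on the $2k$ arms $y_i$ and $x_i$. The vectors $v_0=hz/2$ and $v_i=y_i-v_0$, $1\le i\le k$, form a basis of $\R^d$, with $y_i=v_0+v_i$ and $x_i=v_0-v_i$. Hence
\[
\Sigma=v_0v_0\tran+\frac1k\sum_{i=1}^kv_iv_i\tran,\qquad
\Bigl\lVert\sum_{i=0}^kc_iv_i\Bigr\rVert_{\Sigma^{-1}}^2=c_0^2+k\sum_{i=1}^kc_i^2 .
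\]
The arms $y_i$ and $x_i$ thus have squared $\Sigma^{-1}$-norm $d$. Moreover, $\norm z_{\Sigma^{-1}}=2/h$ and $\norm q_{\Sigma^{-1}}=\sqrt2$, so $\norm{z'}_{\Sigma^{-1}}^2\le9/h^2\le d/4$. Since $z$ and $x_\star$ maximise no norm, all arms have squared $\Sigma^{-1}$-norm at most $d$.

Each coordinate vector is a linear combination of $z$ and the $y_i$ with coefficients $O(b)$, so $\tr\Sigma^{-1}=O(b^2)$. By Proposition~\ref{prop:wynn}, the warm-up plays $z'$ only during its first $O(\lambda b^2)$ rounds.
\end{proof}

\end{document}
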